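# Confidence intervals in every direction, at the optimal Berry–Esseen rate, from derivatives of neural networks in the random features model

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider neural networks whose last layer is fitted by ridge regression on fixed Lipschitz features. Shen and Bellec [2020] proved that a corrected average of the derivatives of such a two-layer network is asymptotically normal. Their theorem has no rate and omits an unknown set of coordinates. It requires Gaussian data, a signal that is linear up to a random isotropic perturbation, proportional dimensions and a fixed positive penalty.

We remove these restrictions with a leave-one-out version of their statistic, computed from a single fit. As in their work, the score of the covariate distribution is assumed known. There are three results. (1) The studentized statistic is within $C/\sqrt n$ of $N(0,1)$ in Kolmogorov distance, in every direction and for an arbitrary noisy response with more than six moments. This rate is optimal. The bound covers deep features, non-Gaussian covariates, and ridgeless fits on both sides of the interpolation threshold. (2) At a fixed penalty, normality needs only uniformly integrable second moments. (3) A modification is necessary, because the original interval undercovers in the direction of the signal. For most coordinates the modification leaves the length asymptotically unchanged.

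## 1 Model, contributions and related works

**Ridge regression on the last layer.** Let $(x_i,y_i)$, $i=1,\dots,n$, be iid copies of $(x,y)\in\mathbb R^p\times\mathbb R$. Let $\phi:\mathbb R^p\to\mathbb R^d$ be $L$-Lipschitz, with $L>0$. The random features model of Rahimi and Recht [2007] has $\phi(x)=\sigma(Wx)$ with $W$ independent of the data, and we condition on $W$. Let $A$ have rows $\phi(x_i)^\top$ and let $\mathbf y=(y_i)_{i\le n}$. The fitted network and its hat matrix are
$$\hat f=\phi^\top(A^\top A+n\tau I_d)^{-1}A^\top\mathbf y,\qquad H=A(A^\top A+n\tau I_d)^{-1}A^\top. \tag{1}$$
At $\tau=0$ we take the limit $\tau\downarrow0$, which is minimum-norm least squares.

**A target that needs no regression model.** Fix a unit vector $u\in\mathbb R^p$. Let $z=z(x)$ be the score of $x$ in direction $u$, so that $\mathbb E[zh(x)]=\mathbb E[\partial_uh(x)]$ for Lipschitz $h$. The parameter is
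$$\theta=\theta(u)=\mathbb E[zy].$$
It is the average derivative of the regression function when that function is Lipschitz, and it equals $u^\top\beta$ in a linear model. If $x\sim N(0,\Sigma)$, then $z=u^\top\Sigma^{-1}x$ and $\theta$ is a contrast of the best linear predictor, whatever the law of $y$ given $x$.

**The setting of Shen and Bellec.** Their hypotheses include the following, which we call (SB).

- $x\sim N(0,I_p)$, and $p/n$ and $d/n$ have positive finite limits.
- $\phi(x)=\sigma(Wx)$ with $\sigma$ Lipschitz and $\|W\|_{op}=O_{\mathbb P}(1)$. Also $\tau=\lambda d/p$ for a fixed $\lambda>0$.
- $y=\beta_0+x^\top\beta+G(x)+\varepsilon$, with $\beta_0$ and $|\beta|$ bounded and independent Gaussian noise of fixed positive variance.
- $G$ is an independent centered random function with $\mathbb E[G(x)^2+|\nabla G(x)|^2]=O(1)$ and covariance $\Sigma_p(x^\top x'/p)$. Here $\Sigma_p'(0)\to0$, and $\Sigma_p''$ is uniformly bounded on a fixed neighborhood of $0$.

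Let $\hat\varepsilon=(I_n-H)\mathbf y$ and $z_i=z(x_i)$. Let $\partial_{u,i}$ differentiate with respect to $x_i$ in direction $u$, at fixed $\mathbf y$. Their pivot can be written as $Z^{SB}=\sqrt n(\hat\theta^{SB}-u^\top\beta)/\sqrt{\hat v^{SB}}$, where
$$\hat\theta^{SB}=\frac{\sum_i(z_i\hat\varepsilon_i-\partial_{u,i}\hat\varepsilon_i)}{\operatorname{tr}(I_n-H)},\qquad \hat v^{SB}=\frac{n|\hat\varepsilon|^2}{(\operatorname{tr}(I_n-H))^2}. \tag{2}$$
Their Theorem 2 gives $Z^{SB}\to N(0,1)$ for $u=e_j$, uniformly over $j$ outside a set of at most $\log p$ indices. Their supplement has an analogue for most points of the sphere. The exceptional sets depend on the unknown distribution.

### 1.1 Contributions

**A finite-sample bound in every direction.** Theorem 1 bounds the error of the normal approximation by $C/\sqrt n$, with no exceptional direction. The response may be nonlinear, heteroscedastic or discrete. The activation need only be Lipschitz. If $L^2/\tau$ is bounded, no relation between $n$, $p$ and $d$ is required. Theorem 2 and Corollary 1 give normality in every direction throughout (SB), without additional moments.

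**Interpolating networks.** For Gaussian weights, Theorem 1 holds uniformly over $\tau\ge0$ when $d/n$ stays away from $1$ (Proposition 1). This includes the small penalties at which double descent is most pronounced.

**Necessity and cost of the modification.** Theorem 3 shows that $Z^{SB}$ has variance larger than one in the direction of a linear signal, for every network with a fixed penalty. It also shows that the two intervals agree for most coordinates, for an arbitrary response.

### 1.2 Related literature

**De-biasing in proportional dimensions.** Shen and Bellec [2020] rely on the Gaussian central limit theorem of Bellec and Zhang [2023], who treat convex penalties in linear models and obtain normality for most directions. Those authors identify the variance term that the residual sum of squares misses, through the second-order Stein formula [Bellec and Zhang, 2021]. Our variance correction is a leave-one-out analogue of that term. Bellec [2022] treats Gaussian single-index models. Louart [2026] proves a Wasserstein bound with logarithmic factors under a Poincaré inequality, for projections of smooth M-estimators normalized by their exact mean and variance.

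**Cross-fitting.** Estimating average derivatives through the score is classical [Härdle and Stoker, 1989]. Our point estimate is the $n$-fold case of cross-fitting [Chernozhukov et al., 2018]. The usual theory needs a convergent fit, and Chen, Syrgkanis and Austern [2022] use leave-one-out stability of order $o(n^{-1/2})$. Neither property is available here. Jiang et al. [2022] and McGrath et al. [2025] study non-negligible covariances between a fixed number of folds in proportional parametric models. Fava [2026] studies nonregular cross-fitting. Variance corrections involving squared entries of a projection matrix appear in Chao et al. [2012].

**Tools.** Leave-one-out expansions follow the tradition of El Karoui [2018]. Treating random features as concentrated vectors is due to Louart, Liao and Couillet [2018]. The regularizing effect of tail eigenvalues comes from Bartlett et al. [2020]. Our use of Stein's method builds on Chatterjee [2008], on the monotonicity argument of Shao and Zhang [2019], and on the treatment of studentization as a perturbation [Leung, Shao and Zhang, 2023].

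### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_s$ for the $L^s$ norm, and $\Phi$ for the standard normal distribution function. Set $\xi_i=(x_i,y_i)$, and let $\mathbb E_i$ integrate over $\xi_i$ only. A superscript such as $(i)$ or $(ij)$ means that these observations are deleted. All deterministic constants, including $n\tau$, are then kept unchanged. The constants $c,C>0$ depend only on the numbers $K\ge2$ and $q>6$ below.

## 2 Normal approximation and confidence intervals based on leave-one-out derivatives

**Assumption 1 (covariates).** *The vector $x$ has a density, and $\operatorname{Var}h(x)\le K\,\mathbb E|\nabla h(x)|^2$ for locally Lipschitz $h$. The known function $z$ satisfies $\mathbb E[zh(x)]=\mathbb E[\partial_uh(x)]$ for Lipschitz $h$, and $\|z\|_s\le Ks$ for all $s\ge1$.*

This holds for every unit $u$ if $x$ has density $e^{-U}$ with $\nabla^2U$ bounded above and below by positive constants. In that case $z=\partial_uU(x)$.

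**Assumption 2 (response).** *$\|y\|_q\le K$ and $\mathbb E[z^2\operatorname{Var}(y\mid x)]\ge1/K$.*

**Assumption 3 (network).** *Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\operatorname{Cov}\phi(x)$. At least one of the following holds:*

*(a) $L^2\le K\tau_*$, where $\tau_*=\tau+n^{-1}\sum_{l>n}\lambda_l$;*

*(b) $d\le(1-1/K)n$ and $L^2\le K\lambda_d$.*

### 2.1 A Berry–Esseen bound in every direction

**Definition 1.** *Write the leave-one-out prediction as $\hat f^{(i)}(x_i)=\sum_{j\ne i}P_{ij}y_j$, where $P$ depends only on the covariates. Put*
$$r_i=y_i-\hat f^{(i)}(x_i),\qquad g_i=\partial_u\hat f^{(i)}(x_i),\qquad \hat\theta=\frac1n\sum_i(z_ir_i+g_i),$$
$$\hat v=\frac1n\sum_i(z_ir_i+g_i-\hat\theta)^2+\frac1n\sum_{i\ne j}P_{ij}P_{ji}\,z_ir_i\,z_jr_j. \tag{3}$$
*Let $Z=\sqrt n(\hat\theta-\theta)/\sqrt{\hat v}$, with $Z=0$ if $\hat v\le0$.*

No refitting is needed. For $\tau>0$,
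$$P_{ij}=\frac{H_{ij}}{1-H_{ii}},\qquad r_i=\frac{\hat\varepsilon_i}{1-H_{ii}},\qquad g_i=\partial_u\hat f(x_i)-r_i\,\partial_u\phi(x_i)^\top(A^\top A+n\tau I_d)^{-1}\phi(x_i).$$

**Theorem 1.** *Under Assumptions 1–3,*
$$\sup_{t\in\mathbb R}\big|\mathbb P(Z\le t)-\Phi(t)\big|\le\frac{C}{\sqrt n}. \tag{4}$$

Hence $\hat\theta\pm\Phi^{-1}(1-\alpha/2)\sqrt{\hat v_+/n}$ covers $\theta$ with probability $1-\alpha+O(n^{-1/2})$.

### 2.2 Asymptotic normality with two moments

We call the *fixed-penalty regime* the special case
$$L^2\le K\tau,\qquad p\le Kn. \tag{5}$$

**Theorem 2.** *Consider a sequence of problems with $n\to\infty$ that satisfy Assumption 1, (5) and $\mathbb E[z^2\operatorname{Var}(y\mid x)]\ge1/K$. If $(1+z^2)y^2$ is uniformly integrable along the sequence, then $Z\to N(0,1)$ in law.*

**Corollary 1.** *Under (SB), $\sqrt n(\hat\theta-u^\top\beta)/\sqrt{\hat v}\to N(0,1)$ in law for every deterministic sequence of unit vectors $u$.*

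### 2.3 Interval length and comparison with the original pivot

Let $\mathcal R=\mathbb Er_1^2$. This is the prediction risk of the network trained on $n-1$ observations. In $Z^{SB}$ we now read $u^\top\beta$ as $\theta(u)$.

**Theorem 3.** *Let $x\sim N(0,I_p)$, $\|y\|_q\le K$ and $\operatorname{Var}(y\mid x)\ge1/K$. Assume (5), and let $n$ be large.*

*(i) We have $\mathbb E(\hat v^{SB}-\mathcal R)^2\le C/n$ and*
$$\sum_{j=1}^p\mathbb E\Big[n\big(\hat\theta(e_j)-\hat\theta^{SB}(e_j)\big)^2+\big(\hat v(e_j)-\mathcal R\big)^2\Big]\le C. \tag{6}$$

*(ii) Suppose that $y=x^\top\beta+\varepsilon$, where $\varepsilon$ is centered and independent of $x$, and $|\beta|\ge1/K$. For $u=\beta/|\beta|$ there are numbers $\varsigma_n\in[1+c,C]$ such that*
$$\sup_t|\mathbb P(Z^{SB}\le t)-\Phi(t/\varsigma_n)|\to0.$$

Outside at most $\log p$ indices, each summand in (6) is at most $C/\log p$. By Theorem 1, the conclusion of Shen and Bellec for their own pivot therefore holds for every response allowed in Theorem 3. The nonlinearity need not be random, isotropic or differentiable.

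For those coordinates, both intervals have squared length asymptotically proportional to $\mathcal R/n$. The link that Shen and Bellec report between interval length and the double descent curve of Mei and Montanari [2022] thus carries over. Part (ii) shows that their exceptional set cannot be removed while keeping their pivot: take $\beta=e_1$.

## 3 Examples and some observations

**Deep features.** If $\phi(x)=\sigma(W_\ell\cdots\sigma(W_1x))$, we may take $L=\prod_k\operatorname{Lip}(\sigma)\|W_k\|_{op}$. When $L^2/\tau$ is bounded, Assumption 3(a) holds at every width and input dimension. The weights may have been trained on independent data.

**Vanishing penalties.** Gaussian weights satisfy Assumption 3 without any penalty.

**Proposition 1.** *Fix $\delta\in(0,1)$ and a Lipschitz, non-affine $\sigma$. Let $x\sim N(0,I_p)$ and $\phi(x)=\sigma(Wx)$, where $W$ has iid $N(0,1/p)$ entries. Suppose that*
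$$p\ge\delta n,\qquad d\le n^{1/\delta},\qquad |d/n-1|\ge\delta.$$
*There is $K=K(\sigma,\delta)$ such that, with probability at least $1-K/n$ over $W$, Assumption 3 holds for all $\tau\ge0$.*

**The rate is optimal.** Take $\phi=0$, $L=\tau=1$, $x\sim N(0,I_p)$ and $y=z+\varepsilon$, with independent $\varepsilon\sim N(0,1)$. Then $Z$ is Student's statistic for the variables $z_iy_i$, whose third central moment is $14$. Its Edgeworth expansion has a nonzero term of order $n^{-1/2}$ [Hall, 1987].

**Conclusion.** Leave-one-out residuals and derivatives, together with the second sum in (3), give valid intervals in every direction. The results require a known score and features independent of the sample. They do not cover a vanishing penalty at $d/n\to1$, and we do not claim that the moment condition of Theorem 1 is the weakest possible.

---

# Supplementary material

## Appendix A. Outline of the proof of the main result

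Put
$$\psi_i=z_ir_i+g_i-\theta,\qquad T=\sum_i\psi_i=n(\hat\theta-\theta),\qquad D_kY=Y-Y^{(k)},\qquad \Delta_i=D_iT.$$
The function $\hat f^{(i)}$ is Lipschitz and does not depend on $\xi_i$. Assumption 1 therefore gives
$$\mathbb E_i\psi_i=0. \tag{A.1}$$

Stein's method reduces Theorem 1 to the concentration of sums such as $\sum_i\psi_i\Delta_i$. Deleting an observation changes each summand by order $n^{-1/2}$, so the triangle inequality only bounds the total change by $\sqrt n$. We prove that the total change has order one. Proposition B.3 supplies the necessary cancellation, and Proposition B.4 extends it to the second differences of $T$. All these differences are deletions, so no second derivative of $\phi$ occurs.

## Appendix B. Supporting propositions

### B.1 Notation, normalization and tools

We may assume that $n$ is large. Under Assumption 3(a), set $b=\phi/\sqrt{n\tau_*}$ and $\gamma=\eta=\tau/\tau_*$. Otherwise (b) holds and $\tau\le L^2$, and we set $b=\phi/(L\sqrt n)$, $\gamma=\tau/L^2$ and $\eta=1$. Then $b$ is $\sqrt{K/n}$-Lipschitz, $\gamma\le1$, and one of the following holds:

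- Case (a): $\eta=\gamma$ and $1\le\gamma+\sum_{l>n}\lambda_l(\operatorname{Cov}b)\le2$.
- Case (b): $\eta=1$, $d\le(1-1/K)n$ and $\operatorname{Cov}b\succeq I_d/(Kn)$.

We use only these properties of the network. With the Poincaré inequality they give $\|\operatorname{Cov}b\|_{op}\le C/n$ and $\operatorname{tr}\operatorname{Cov}b\le C$. **Unless stated otherwise we assume $\gamma\ge n^{-20}$.** This restriction is removed in §C.1.

Let $b_i=b(x_i)$, $\dot b_i=\partial_ub(x_i)$ and $\mu=\mathbb Eb(x)$. Let $B$ have rows $b_i^\top$. Define
$$R=(B^\top B+\gamma I)^{-1},\qquad Q=\eta R,\qquad S=(I_n-H)/\eta,\qquad \alpha=RB^\top\mathbf y,$$
$$\dot P_{ij}=\dot b_i^\top R^{(i)}b_j,\qquad N_{ij}=z_iP_{ij}-\dot P_{ij}.$$
Thus $\hat f=b^\top\alpha$, $P_{ij}=b_i^\top R^{(i)}b_j$ and $g_i=\sum_{j\ne i}\dot P_{ij}y_j$. In case (a), $S=(BB^\top+\gamma I)^{-1}$.

The Sherman–Morrison formula gives $P_{ij}=-S_{ij}/S_{ii}$ and
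$$S_{kk}^{-1}=\eta+b_k^\top Q^{(k)}b_k,\quad Rb_k=S_{kk}Q^{(k)}b_k,\quad D_kR=-Rb_kb_k^\top R^{(k)},\quad D_k\alpha=Rb_kr_k. \tag{B.1}$$
Consequently, for distinct $i,j,k$,
$$D_kr_i=-P_{ik}r_k^{(i)},\quad D_k\psi_i=-N_{ik}r_k^{(i)},\quad D_kP_{ij}=-P_{ik}P^{(i)}_{kj},\quad D_kN_{ij}=-N_{ik}P^{(i)}_{kj}. \tag{B.2}$$

**Moment notation.** For $m\in\{0,1,2,3\}$, write $Y=O_m(a)$ if $\|Y\|_s\le C_sa$ for every $1\le s<q/m$, uniformly in the indices. For $m=0$ this means every finite $s$. By Hölder's inequality, $O_m(a)O_{m'}(a')=O_{m+m'}(aa')$ when $m+m'\le3$. Since $q>6$, all these bounds hold in $L^2$. Every estimate below also holds, with the same proof, after deleting a bounded number of observations.

**Stable families.** A family $(w_i)_{i\in J}$, with $J\subset[n]$, is *$m$-stable* if
$$w_i=O_m(1),\qquad w_i-\mathbb E_kw_i=O_m(n^{-1/2})\quad\text{for distinct }i,k\in J.$$
The default is $J=[n]$. For the second bound, it suffices that $w_i$ be within $O_m(n^{-1/2})$ of some variable that does not depend on $\xi_k$. Hence Lipschitz functions preserve stability, and products are stable with the indices $m$ added. The family $(z_i)$ is 0-stable and $(y_i)$ is 1-stable.

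We use five standard facts.

**(T1)** The Poincaré inequality tensorizes. It implies $\mathbb P(|h-\mathbb Eh|>t)\le Ce^{-ct}$ for every 1-Lipschitz function $h$ of $(x_1,\dots,x_n)$ [Ledoux, 2001].

**(T2)** If $D_kY=O_m(1)$ for all $k$, then $Y-\mathbb EY=O_m(\sqrt n)$. This is Burkholder's inequality for the Doob martingale of $Y$.

**(T3)** Let $\mathbb E_iY_i=0$ for all $i$. For $i\ne k$, conditioning gives $\mathbb EY_iY_k=\mathbb E(Y_i-\mathbb E_kY_i)(Y_k-\mathbb E_iY_k)$. Hence
$$\mathbb E\Big(\sum_iY_i\Big)^2\le\sum_i\mathbb EY_i^2+\sum_{i\ne k}\mathbb E(Y_i-\mathbb E_kY_i)^2.$$
Likewise, (A.1) and $\mathbb E_i\psi_i^{(k)}=0$ give $\mathbb E\psi_i\psi_k=\mathbb E[D_k\psi_i\,D_i\psi_k]$.

**(T4)** Let $f$ be the bounded solution of $f'(w)-wf(w)=\mathbf 1\{w\le t\}-\Phi(t)$, with $f'(t)$ defined by this equation. Then $wf(w)$ is increasing and $0<f\le\min(1,1/|t|)$ [Chen, Goldstein and Shao, 2011, Lemma 2.3].

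**(T5)** Let $X\in\mathbb R^{d'}$ be centered and isotropic. Suppose that $\mathbb E(a^\top X)^4\le C$ for unit $a$, and that $\operatorname{Var}|\Pi X|^2\le C\operatorname{rank}\Pi$ for orthogonal projections $\Pi$. If $n'\to\infty$ and $d'/n'$ tends to a limit in $(0,1)$, then iid copies of $X$ satisfy
$$\liminf\frac{\mathbb E\lambda_{\min}(\sum_{l\le n'}X_lX_l^\top)}{(\sqrt{n'}-\sqrt{d'})^2}\ge1.$$
This is Theorem 1.5 of Chafaï and Tikhomirov [2018]. Their weak tail projection condition follows from these hypotheses by Chebyshev's inequality.

### B.2 Leave-one-out weights

**Proposition B.1.** *With probability at least $1-Ce^{-c\sqrt n}$, the following holds, even if $0\le\gamma<n^{-20}$. In case (a), $\gamma+\operatorname{dist}(b_k,\operatorname{span}\{b_l:l\ne k\})^2\ge1/4$ for all $k$. In case (b), $B^\top B\succeq cI$.*

*If $\gamma\ge n^{-20}$, then $\|Q\|_{op}=O_0(1)$ and $S_{kk}=O_0(1)$.*

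**Proposition B.2.** *For distinct $i,j,k$:*

*(i) $|(Q^{(i)})^{1/2}b_i|$ and $1/S_{ii}$ are $O_0(1)$;*

*(ii) $|Q^{1/2}\mu|$, $b_i^\top Q^{(ij)}b_j$, $P_{ij}$ and $S_{ii}-S_{jj}$ are $O_0(n^{-1/2})$;*

*(iii) $\dot b_i^\top Q^{(ij)}b_j$, $\dot P_{ij}$, $\mathbb E_iP_{ij}$, $D_kP_{ij}$, $D_kS_{ii}$ and $P_{ij}-P_{ji}$ are $O_0(1/n)$.*

**Proposition B.3.** *Let $w$ be $m$-stable on $J$, with $m\le3$.*

*(i) For $k\in J$, $\sum_{i\in J\setminus\{k\}}P_{ki}w_i=O_m(1)$. The same holds with $P_{ik}$, $N_{ki}$ or $N_{ik}$ in place of $P_{ki}$.*

*(ii) If $J=[n]$ and $i\ne k$, then $\sum_{j\ne i,k}P_{ij}P_{jk}w_j=O_m(n^{-1/2})$.*

*(iii) If $J=[n]$, the family $w_i^\circ=\sum_{j\ne i}P_{ij}P_{ji}w_j$ is $m$-stable.*

*(iv) $|\alpha^{(k)}|=O_1(\sqrt n)$. The families $(r_i)$ and $(\psi_i)$ are 1-stable, and $\nu_i=\sum_{j\ne i}N_{ji}$ is 0-stable.*

### B.3 Increments and variance

**Proposition B.4.** *We have $\Delta_i=O_1(1)$. Let $M_{ik}$ be $D_kr_i$, $D_k\psi_i$ or $D_k\Delta_i$, for $i\ne k$. For every $m$-stable $w$ with $m\le2$,*
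$$M_{ik}=O_1(n^{-1/2}),\qquad \sum_{i\ne k}w_iM_{ik}=O_{m+1}(1). \tag{B.3}$$

**Proposition B.5.** *Let $\chi(t)=t$ or $\chi(t)=\sqrt{1+t^2}$. Let $Y_i=\chi(\psi_i)(\Delta_i-c_0)$ for a constant $|c_0|\le C$. Then $\operatorname{Var}\sum_iY_i\le Cn$ and $\operatorname{Var}(\mathbb E_iY_i)\le C/n$.*

**Proposition B.6.** *Let $v=\mathbb ET^2/n$. Then $c\le v\le C$, $D_k\hat v=O_2(1/n)$ and $\hat v-v=O_2(n^{-1/2})$. Moreover,*
$$v=\mathbb E\psi_1^2+(n-1)\,\mathbb E\big\|\mathbb E_1[\Gamma_1a_1a_1^\top]\big\|_F^2+O(n^{-1/2}), \tag{B.4}$$
*where $a_1=(Q^{(12)})^{1/2}b_1$ and $\Gamma_1=z_1S_{11}^{(2)}r_1^{(2)}$.*

## Appendix C. Proofs

### C.1 Proof of Theorem 1

**Step 1: $\gamma\ge n^{-20}$.** Let $V=nv$ and $\rho=\sqrt{\max(\hat v/v,1/2)}-1$. By Proposition B.6,
$$\|\rho\|_2\le Cn^{-1/2},\qquad D_i\rho=O_2(1/n),\qquad \mathbb P(\hat v<v/2)\le C/n.$$
Fix $0\le t\le\sqrt n$ and put $F=T/\sqrt V-t\rho$. On $\{\hat v\ge v/2\}$, the events $\{Z\le t\}$ and $\{F\le t\}$ coincide.

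Let $\omega_i=\sqrt{1+\psi_i^2}$ and $c_0=\mathbb E[\omega_1\Delta_1]/\mathbb E\omega_1$, so that $|c_0|\le C$. Define
$$\delta_i=(\Delta_i-c_0)/\sqrt V-tD_i\rho,\qquad F_i=F-\delta_i.$$
Then $F_i$ does not depend on $\xi_i$, and $\|F\|_2+\|F_i\|_2\le C$.

Take $f$ from (T4) and set $h(w)=wf(w)+\mathbf 1\{w>t\}$. Both summands of $h$ are nondecreasing, so $|f'(w)-f'(w')|\le|h(w)-h(w')|$. It follows that
$$|f(F)-f(F_i)-\delta_if'(F)|\le\delta_i\big(h(F)-h(F_i)\big). \tag{C.1}$$
Fact (T4) also gives
$$|f'(w)|+|h(w)|\le C(1+|w|)/(1+t). \tag{C.2}$$

By (A.1), $\mathbb E[Tf(F)]=\sum_i\mathbb E[\psi_i(f(F)-f(F_i))]$. Insert this in the Stein equation, and use (C.1) with $|\psi_i|\le\omega_i$:
$$\begin{aligned}|\mathbb P(F\le t)-\Phi(t)|\le{}&\Big|\mathbb E\Big[f'(F)\Big(1-V^{-1/2}\sum_i\psi_i\delta_i\Big)\Big]\Big|+t\,\mathbb E|\rho f(F)|\\&+V^{-1/2}\,\mathbb E\Big[h(F)\sum_i\omega_i\delta_i\Big]-V^{-1/2}\sum_i\mathbb E\big[h(F_i)\,\mathbb E_i(\omega_i\delta_i)\big].\end{aligned}$$
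By (C.2) and Cauchy–Schwarz, the right side is at most
$$\|\rho\|_2+\frac C{1+t}\Big(\Big\|1-V^{-1/2}\sum_i\psi_i\delta_i\Big\|_2+V^{-1/2}\Big\|\sum_i\omega_i\delta_i\Big\|_2+V^{-1/2}\sum_i\|\mathbb E_i(\omega_i\delta_i)\|_2\Big).$$

Since $\omega_iD_i\rho=O_3(1/n)$, the part $tD_i\rho$ of $\delta_i$ contributes at most $Ctn^{-1/2}$ to each of the three terms in parentheses. For the other part, (A.1) and the choice of $c_0$ give
$$\sum_i\mathbb E\psi_i(\Delta_i-c_0)=\sum_i\mathbb E\psi_iT=V,\qquad \mathbb E\omega_i(\Delta_i-c_0)=0.$$
By Proposition B.5, this part contributes at most $Cn^{-1/2}$ to each term. This proves (4) for $0\le t\le\sqrt n$. Monotonicity handles $t>\sqrt n$, and replacing $y$ by $-y$ handles $t<0$.

**Step 2: $0\le\gamma<\gamma_0:=n^{-20}$.** Keep $b$ fixed and raise the penalty to $\gamma_0$. Step 1 applies to the resulting statistic $Z_0$.

By Proposition B.1, with probability at least $1-C/n$, all nonzero squared singular values of $B$ and of each $B^{(i)}$ are at least $c/n$. In case (a) this follows from interlacing and
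$$\operatorname{tr}(BB^\top)^{-1}=\sum_k\operatorname{dist}(b_k,\operatorname{span}\{b_l:l\ne k\})^{-2}\le5n.$$
On this event, $S$ and $R^{(i)}B^{(i)\top}$ extend continuously to penalty zero. By the singular value decomposition, they are $Cn^2$-Lipschitz in the penalty, in operator norm.

With probability at least $1-C/n$, the values at $\gamma_0$ of all $|y_i|$, $|z_i|$, $|P_{ij}|$, $|\dot P_{ij}|$ and $1/S_{ii}$ are at most $n$. Passing from $\gamma_0$ to $\gamma$ then changes $P_{ij}=-S_{ij}/S_{ii}$ and $\dot P_{ij}$ by at most $Cn^4\gamma_0$.

Both $\hat\theta$ and $\hat v$ are sums of at most $Cn^4$ monomials in $y,z,P,\dot P$, of degree at most 8 and with bounded coefficients. They therefore change by at most $Cn^{4+7+4}\gamma_0=Cn^{-5}$. With probability at least $1-Cn^{-1/2}$, we also have $|Z_0|\le\sqrt n$ and $\hat v\ge c$ at $\gamma_0$. Then $|Z-Z_0|\le C/n$, and (4) follows. ∎

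### C.2 Proofs of the supporting propositions

**Proof of Proposition B.1.** In case (a), let $\Pi_k$ project onto the orthogonal complement of $\{b_l:l\ne k\}$. The function $h=(\gamma+|\Pi_kb_k|^2)^{1/2}$ is $\sqrt{K/n}$-Lipschitz in $x_k$. Since $\Pi_k$ has corank at most $n$,
$$\mathbb E_kh^2\ge\gamma+\operatorname{tr}(\Pi_k\operatorname{Cov}b)\ge\gamma+\sum_{l>n}\lambda_l(\operatorname{Cov}b)\ge1.$$
By (T1), $\mathbb P(h<1/2)\le Ce^{-c\sqrt n}$, and a union bound gives the first claim. Next, $\Pi_k\preceq Q^{(k)}\preceq I$ gives $S_{kk}\le h^{-2}\le n^{20}$. Hence $S_{kk}=O_0(1)$, while $\|Q\|_{op}\le1$.

In case (b), $M=\mathbb Ebb^\top\succeq I/(Kn)$. So $M^{-1/2}b(x)$ is $K$-Lipschitz and has identity second moment matrix. Append independent standard Gaussian coordinates to reach dimension $\lfloor(1-1/K)n\rfloor$, and multiply the vector by an independent random sign. The resulting $X$ is centered and isotropic. It has bounded fourth marginal moments by (T1), and the Poincaré inequality gives $\operatorname{Var}|\Pi X|^2\le C\,\mathbb E|\Pi X|^2=C\operatorname{rank}\Pi$.

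Fact (T5) applies along any sequence of such problems, so its conclusion is uniform. Signs do not change $\sum_lX_lX_l^\top$, and passing to a principal submatrix cannot lower its least eigenvalue. Thus $\mathbb E\lambda_{\min}(B^\top B)\ge c$. The least singular value of $B$ is $\sqrt{K/n}$-Lipschitz in the covariates, so (T1) gives the claim. Finally, $\|Q\|_{op}\le n^{20}$ and $S_{kk}\le1$ always hold. ∎

**Proof of Proposition B.2.** Let $\bar b$ be the mean of the rows of $B$. By $\operatorname{tr}\operatorname{Cov}b\le C$ and (T1),
$$|b_i-\mu|=O_0(1),\qquad|\bar b-\mu|=O_0(n^{-1/2}).$$
Since $B^\top B\succeq n\bar b\bar b^\top$, we have $\bar b^\top Q\bar b\le1/n$. Hence $|Q^{1/2}\mu|=O_0(n^{-1/2})$, and (i) follows from (B.1).

Suppose that $a$ does not depend on $\xi_j$ and that $|a|=O_0(t)$. Split $b_j=\mu+(b_j-\mu)$ and apply (T1) conditionally to get
$$a^\top(Q^{(ij)})^{1/2}b_j=O_0(tn^{-1/2}).$$
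Take for $a$ the image under $(Q^{(ij)})^{1/2}$ of $b_i$, $\dot b_i$ and $\mu$, with $t=1$, $n^{-1/2}$ and $n^{-1/2}$ respectively. This bounds the two bilinear forms in the statement. Since $R^{(i)}b_j=S^{(i)}_{jj}Q^{(ij)}b_j$, it also bounds $P_{ij}$, $\dot P_{ij}$ and $\mathbb E_iP_{ij}$. The bound on $D_kP_{ij}$ then follows from (B.2).

By (B.1),
$$D_j(1/S_{ii})=-S^{(i)}_{jj}(b_i^\top Q^{(ij)}b_j)^2=O_0(1/n),$$
so $D_jS_{ii}=O_0(1/n)$. Given the other observations, $|(Q^{(ij)})^{1/2}b_i|$ and $|(Q^{(ij)})^{1/2}b_j|$ are iid values of a function with Lipschitz constant $O_0(n^{-1/2})$. By (T1) they differ by $O_0(n^{-1/2})$. Thus $1/S_{ii}-1/S_{jj}$ and $S_{ii}-S_{jj}$ are $O_0(n^{-1/2})$. Finally, $P_{ji}=P_{ij}S_{ii}/S_{jj}=P_{ij}+O_0(1/n)$. ∎

**Proof of Proposition B.3.** (i) Extend $w$ by zero outside $J$, and let $\pi_k=\sum_{i\ne k}P_{ki}w_i$. Fix $2\le s<q/m$ and put $M=\max_{k\in J}\|\pi_k\|_s$, which is finite. For $k\in J$, let
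$$\tilde w=(\mathbb E_kw_i)_{i\ne k},\qquad a=R^{(k)}B^{(k)\top}\tilde w.$$
Then
$$\pi_k=\sum_{i\ne k}P_{ki}(w_i-\tilde w_i)+\sum_{i\ne k}(\mathbb E_kP_{ki})\tilde w_i+(b_k-\mu)^\top a.$$
Every summand in the two sums is $O_m(1/n)$. Since $a$ does not depend on $\xi_k$, (T1) gives
$$\|\pi_k\|_s\le C_s+C_sn^{-1/2}\big\||a|\big\|_s. \tag{C.3}$$
In case (b), $|a|\le\|Q^{(k)}\|_{op}^{1/2}|\tilde w|=O_m(\sqrt n)$, which suffices.

In case (a), $|a|^2\le\tilde w^\top S^{(k)}\tilde w$. Write $w_{-k}=(w_i)_{i\ne k}$. The Schur complement formula gives
$$w_{-k}^\top S^{(k)}w_{-k}=w^\top Sw-(Sw)_k^2/S_{kk}\le w^\top Sw.$$
Also $\|S^{(k)}\|_{op}\le\operatorname{tr}S^{(k)}=O_0(n)$ and $|w_{-k}-\tilde w|=O_m(1)$. Therefore
$$|a|\le(w^\top Sw)^{1/2}+O_m(\sqrt n).$$
On the other hand, $w^\top Sw=\sum_{l\in J}S_{ll}w_l(w_l-\pi_l)$, so $\|w^\top Sw\|_{s/2}\le C_sn(1+M)$. Now (C.3) yields
$$M\le C_s+C_s\sqrt{1+M}.$$
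Hence $M\le C_s$, and $|a|=O_m(\sqrt n)$ in this case too.

The other three sums reduce to this one. Indeed $P_{ik}=P_{ki}+O_0(1/n)$, $N_{ij}=z_iP_{ij}+O_0(1/n)$, and $(z_iw_i)$ is $m$-stable.

(ii) For fixed $i$, the family $(\sqrt nP_{ij}w_j)_{j\ne i}$ is $m$-stable on $[n]\setminus\{i\}$, by Proposition B.2. Apply (i) to it.

(iii) Each summand of $w_i^\circ$ is $O_m(1/n)$. For $j\ne i,k$, it is within $O_m(n^{-3/2})$ of $P_{ij}^{(k)}P_{ji}^{(k)}\mathbb E_kw_j$, which does not depend on $\xi_k$.

(iv) Take $w=\mathbf y$ in (i). Then $a=\alpha^{(k)}$, so $|\alpha^{(k)}|=O_1(\sqrt n)$, and $r_k$ and $g_k$ are $O_1(1)$. Stability of $r$ and $\psi$ follows from (B.2).

Taking $w\equiv1$ gives $\nu_i=O_0(1)$. By (B.2) and $P_{ki}^{(j)}=P_{ki}+O_0(1/n)$,
$$D_k\nu_i=N_{ki}-\sum_{j\ne i,k}N_{jk}P^{(j)}_{ki}=N_{ki}-P_{ki}(\nu_k-N_{ik})+O_0(n^{-1/2})=O_0(n^{-1/2}).\qquad∎$$

**Proof of Proposition B.4.** Any array with entries $O_1(1/n)$ satisfies (B.3). Up to such an array, (B.2) gives
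$$D_kr_i=-P_{ik}r_k,\qquad D_k\psi_i=-N_{ik}r_k,\qquad D_i\psi_k=-N_{ki}r_i.$$
These three arrays satisfy (B.3) by Proposition B.3(i). In particular $\Delta_k=\psi_k+\sum_{i\ne k}D_k\psi_i=O_1(1)$.

Next,
$$D_k\Delta_i=D_k\psi_i+D_i\psi_k+\sum_{j\ne i,k}D_kD_i\psi_j.$$
Applying (B.2) to $D_i\psi_j=-N_{ji}r_i^{(j)}$ gives the exact identity
$$D_kD_i\psi_j=N_{jk}P_{ki}^{(j)}r_i^{(jk)}+N_{ji}P_{ik}^{(j)}r_k^{(ij)}.$$
The sum over $j$ is therefore $U_{ki}+U_{ik}$, where $U_{ki}=\sum_{j\ne i,k}N_{jk}P_{ki}^{(j)}r_i^{(jk)}$.

By (B.2) again,
$$P_{ki}^{(j)}=P_{ki}+P_{kj}P_{ji}+O_0(n^{-3/2}),\qquad r_i^{(jk)}=r_i^{(k)}+P_{ij}r_j+O_1(1/n).$$
Substituting these expansions and $N_{jk}=z_jP_{jk}+O_0(1/n)$ gives
$$U_{ki}=P_{ki}r_i^{(k)}(\nu_k-N_{ik})+P_{ki}\sum_{j\ne i,k}P_{ij}P_{jk}z_jr_j+r_i\sum_{j\ne i,k}z_jP_{jk}P_{kj}P_{ji}+O_1(1/n).$$
The second term is $O_1(1/n)$ by Proposition B.3(ii). Thus
$$U_{ki}=r_i\Big(P_{ki}\nu_k+\sum_{j\ne i,k}z_jP_{jk}P_{kj}P_{ji}\Big)+O_1(1/n)=O_1(n^{-1/2}).$$

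It remains to sum against $w$. First,
$$\sum_{i\ne k}w_iU_{ki}=\nu_k\sum_{i\ne k}P_{ki}w_ir_i+\sum_{j\ne k}z_jP_{jk}P_{kj}\sum_{i\ne j,k}P_{ji}w_ir_i+O_{m+1}(1).$$
Both sums over $i$ on the right are $O_{m+1}(1)$ by Proposition B.3(i), and $z_jP_{jk}P_{kj}=O_0(1/n)$. So the total is $O_{m+1}(1)$. Second,
$$\sum_{i\ne k}w_iU_{ik}=r_k\Big(\sum_{i\ne k}P_{ik}\nu_iw_i+\sum_{j\ne k}P_{jk}z_jw_j^\circ\Big)+O_{m+1}(1).$$
The families $(\nu_iw_i)$ and $(z_jw_j^\circ)$ are $m$-stable, so this is also $O_{m+1}(1)$. ∎

**Proof of Proposition B.5.** Since $|\chi'|,|\chi''|\le1$, Taylor's formula gives, for $i\ne k$,
$$D_kY_i=\chi'(\psi_i)(\Delta_i-c_0)\,D_k\psi_i+\chi(\psi_i)\,D_k\Delta_i+O_3(1/n).$$
By Proposition B.4, $(\Delta_i)$ is 1-stable, so both coefficient families are 2-stable. Then (B.3) gives
$$D_k\sum_iY_i=Y_k+\sum_{i\ne k}D_kY_i=O_3(1).$$
The first claim follows from (T2).

Let $h_i=\mathbb E_iY_i$ and $\bar h=n^{-1}\sum_ih_i$. The families $(Y_i)$ and $(h_i)$ are 2-stable. By (T3), $\|\sum_i(Y_i-h_i)\|_2\le C\sqrt n$. With the first claim, this gives $\operatorname{Var}\bar h\le C/n$.

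Exchanging $\xi_i$ and $\xi_k$ shows that $\mathbb E_kh_i=\mathbb E_ih_k$. Hence
$$h_i-h_k=(h_i-\mathbb E_kh_i)-(h_k-\mathbb E_ih_k)=O_2(n^{-1/2}).$$
So $\|h_i-\bar h\|_2\le Cn^{-1/2}$, which proves the second claim. ∎

**Proof of Proposition B.6.** Let $w_i=z_ir_i$ and $\Lambda=\sum_{i\ne j}P_{ij}P_{ji}w_iw_j$. Then
$$n\hat v=\sum_i\psi_i^2-T^2/n+\Lambda.$$
We define $\hat v^{(k)}$ through this expression, with $n$ unchanged. By (B.2),
$$D_j\psi_i\,D_i\psi_j=P_{ij}P_{ji}w_iw_j+O_2(n^{-3/2}).$$
Thus (T3) gives $v=\mathbb E\psi_1^2+\mathbb E\Lambda/n+O(n^{-1/2})$. In particular $v\le C$ and $\mathbb E\hat v=v+O(n^{-1/2})$.

We now bound the increments. By Proposition B.4,
$$D_k\sum_i\psi_i^2=\psi_k^2+\sum_{i\ne k}\big(2\psi_iD_k\psi_i-(D_k\psi_i)^2\big)=O_2(1).$$
Also $D_k(T^2/n)=\Delta_k(2T-\Delta_k)/n=O_2(1)$.

The terms of $\Lambda$ that contain the index $k$ sum to $O_2(1)$. In each other term we expand the increment of the product to first order using (B.2), with error $O_2(n^{-2})$. By symmetry in $i$ and $j$,
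$$D_k\Lambda=-2\sum_{i\ne k}P_{ki}w_i\sum_{j\ne i,k}P_{ij}P_{jk}w_j+2\sum_{i\ne k}z_iw_i^\circ D_kr_i+O_2(1).$$
This is $O_2(1)$ by Propositions B.3(ii), B.3(iii) and B.4. Hence $D_k\hat v=O_2(1/n)$, and (T2) gives $\hat v-v=O_2(n^{-1/2})$.

Define $a_2$ and $\Gamma_2$ by exchanging the indices 1 and 2. Since $P_{12}=S^{(1)}_{22}a_1^\top a_2$,
$$P_{12}P_{21}w_1w_2=\Gamma_1\Gamma_2(a_1^\top a_2)^2+O_2(n^{-3/2}).$$
Given $\xi_3,\dots,\xi_n$, the pairs $(a_1,\Gamma_1)$ and $(a_2,\Gamma_2)$ are iid. The main term therefore has conditional mean $\|\mathbb E_1[\Gamma_1a_1a_1^\top]\|_F^2$, which proves (B.4).

Finally, $\psi_1-z_1y_1$ does not depend on $y_1$. So $\mathbb E\psi_1^2\ge\mathbb E[z^2\operatorname{Var}(y\mid x)]\ge1/K$, and (B.4) gives $v\ge1/K-Cn^{-1/2}$. ∎

### C.3 Proofs of Theorem 2 and Corollary 1

Under (5), the Poincaré inequality gives $\operatorname{tr}\operatorname{Cov}\phi\le KpL^2\le K^3n\tau$. We are therefore in case (a) with $\gamma\ge c$, and $\|Q\|_{op}\le1$, $\|S\|_{op}\le C$.

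**Proof of Theorem 2.** We first show that any response satisfies
$$\mathbb E(z_1r_1)^2+\mathbb E\psi_1^2+\mathbb ET^2/n\le C\,\mathbb E[(1+z^2)y^2]. \tag{C.4}$$
For a deleted set $I$, let $\kappa^{(I)}=1+n\mu^\top Q^{(I)}\mu=O_0(1)$. If $k\in I$ and $a$ does not depend on $\xi_k$, then (T1) gives
$$\mathbb E_k\Big[(1+z_k^2)\big(b_k^\top(Q^{(I)})^{1/2}a\big)^2+\big(\dot b_k^\top(Q^{(I)})^{1/2}a\big)^2\Big]\le C\kappa^{(I)}|a|^2/n. \tag{C.5}$$

We can write $\alpha^{(I)}=(Q^{(I)})^{1/2}a$ with $|a|^2\le C\sum_{l\notin I}y_l^2$. Moreover $\kappa^{(I)}\le\kappa^{(I\cup\{l\})}$, and the latter is independent of $y_l$. Hence $\mathbb E[(\kappa^{(I)})^2|a|^2]\le Cn\,\mathbb Ey^2$. With (C.5), this bounds the first two terms of (C.4). It also gives $\mathbb E[\kappa^{(12)}(r_2^{(1)})^2]\le C\,\mathbb Ey^2$.

Next,
$$D_2\psi_1=-(z_1b_1-\dot b_1)^\top(Q^{(12)})^{1/2}a,\qquad a=S_{22}^{(1)}r_2^{(1)}(Q^{(12)})^{1/2}b_2.$$
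By (B.1), $|a|^2\le S_{22}^{(1)}(r_2^{(1)})^2\le C(r_2^{(1)})^2$. So (C.5) gives $\mathbb E(D_2\psi_1)^2\le C\,\mathbb Ey^2/n$, and (T3) completes the proof of (C.4).

The second sum in (3) is a quadratic form in $(z_ir_i)$. Its matrix is symmetric, with off-diagonal entries $S_{ij}^2/(S_{ii}S_{jj})\ge0$. Since $\sum_jS_{ij}^2\le\|S\|_{op}S_{ii}$, its row sums and its operator norm are at most $C\max_jS_{jj}^{-1}$. This maximum is $O_0(1)$, because $S_{jj}^{-1}-S_{11}^{-1}=O_0(n^{-1/2})$.

Now split $y=y'+y''$ with $y'=y\mathbf 1\{|y|\le M\}$. By uniform integrability,
$$\epsilon_M^2:=\sup_n\mathbb E[(1+z^2)(y'')^2]\to0\quad\text{as }M\to\infty.$$
The quantities $r_i$, $\psi_i$ and $T$ are linear in the response. By (C.4) and the operator norm bound, replacing $y$ by $y'$ changes $T/\sqrt n$ and $\hat v$ by $O_{\mathbb P}(\epsilon_M)$, uniformly in $n$.

For large $M$ we have $\mathbb E[z^2\operatorname{Var}(y'\mid x)]\ge1/(2K)$. So Theorem 1 applies to $y'$, and its variance estimate exceeds $1/(4K)$ with probability tending to one. Let $n\to\infty$ and then $M\to\infty$. ∎

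**Proof of Corollary 1.** The covariance of $G$ is rotation invariant, and it determines the second moments of the Hermite coefficients of $G$. Hence $\mathbb E(\partial_uG(x))^2=\mathbb E|\nabla G(x)|^2/p$. For large $M$, with probability arbitrarily close to one,
$$\|W\|_{op}\le M,\qquad\mathbb E_x[G^2+|\nabla G|^2]\le M,\qquad\mathbb E_x(\partial_uG)^2\le M/p.$$
Fix any sequence of such realizations, and let $\bar G$ be the average of $G$ over $z=u^\top x$.

The Gaussian Poincaré inequality and the inequality $\mathbb Ez^2h(z)^2\le2\mathbb Eh^2+4\mathbb E(h')^2$ give $\mathbb E_x[(1+z^2)(G-\bar G)^2]\le7M/p$. The Gaussian logarithmic Sobolev inequality bounds $\mathbb E_x[\bar G^2\log(1+\bar G^2)]$, and $\bar G$ is independent of $z$. Thus $(1+z^2)y^2$ is uniformly integrable. Theorem 2 applies conditionally, with $\theta=u^\top\beta+\mathbb E_x[zG]$.

It remains to show that $\sqrt n\,\mathbb E_x[zG]\to0$ in probability. Let $x'$ be an independent copy of $x$ and put $t=x^\top x'/p$. By rotation invariance,
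$$\mathbb E_G(\mathbb E_x[zG])^2=\mathbb E[t\Sigma_p(t)].$$
On a fixed symmetric neighborhood of zero, Taylor's formula and the symmetry of $t$ give a contribution $O(|\Sigma_p'(0)|/p+p^{-3/2})$. The complement has exponentially small probability, and $\mathbb E\Sigma_p(t)^2\le(\mathbb EG(x)^2)^2=O(1)$. The total is $o(1/p)=o(1/n)$. ∎

### C.4 Proof of Theorem 3

We are again in case (a) with $\gamma\ge c$. Put $\dot S_i=\partial_{u,i}S_{ii}=-2S_{ii}^2\,\dot b_i^\top Q^{(i)}b_i$. Since $\hat\varepsilon_i=\gamma S_{ii}r_i$, (2) becomes
$$\hat\theta^{SB}=\frac{\sum_i\big(S_{ii}(z_ir_i+g_i)-\dot S_ir_i\big)}{\operatorname{tr}S},\qquad \hat v^{SB}=\frac1n\sum_i(1+\ell_i)^2r_i^2, \tag{C.6}$$
where $\ell_i=nS_{ii}/\operatorname{tr}S-1$. By Proposition B.2, $n/\operatorname{tr}S=O_0(1)$, while $\ell_i$ and $|\nabla_{x_i}S_{ii}|$ are $O_0(n^{-1/2})$.

**(i)** Proposition B.4 gives $D_k\sum_ir_i^2=O_2(1)$. By (T2) and (C.6), $\hat v^{SB}-\mathcal R=O_2(n^{-1/2})$.

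The difference $\hat\theta^{SB}(u)-\hat\theta(u)$ is the inner product of $u$ with
$$\frac1n\sum_i\ell_ir_ix_i+\frac1n\sum_i\ell_i\nabla\hat f^{(i)}(x_i)-\frac{\sum_ir_i\nabla_{x_i}S_{ii}}{\operatorname{tr}S}.$$
Each of these three vectors has norm $O_1(n^{-1/2})$. For the first, the design matrix has operator norm $O_0(\sqrt n)$ and $|(\ell_ir_i)_i|=O_1(1)$. For the second, $|\nabla\hat f^{(i)}|\le\sqrt{K/n}\,|\alpha^{(i)}|=O_1(1)$. The third follows from the triangle inequality. This bounds the first part of (6).

Since $p\le Kn$, errors of order $n^{-1/2}$ have a bounded sum of squares over $j$. By Proposition B.6, it remains to treat the two main terms of (B.4) for $u=e_j$.

Let $\tilde g_j=\partial_j\hat f^{(1)}(x_1)-\theta(e_j)$. Bessel's inequality gives $\sum_j\theta(e_j)^2\le\mathbb Ey^2$, so $\sum_j\mathbb E\tilde g_j^2\le C$. We have
$$\mathbb E\psi_1^2-\mathcal R=\mathbb E[(x_{1j}^2-1)r_1^2]+2\,\mathbb E[x_{1j}r_1\tilde g_j]+\mathbb E\tilde g_j^2.$$
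The squares of the first term sum to at most $2\mathbb Er_1^4$, again by Bessel. The other two terms are at most $C\|\tilde g_j\|_2$ in absolute value, so their squares also have a bounded sum.

For the second term of (B.4), let $M=\mathbb E_1a_1a_1^\top$. By Proposition B.2 and the bounds on $\operatorname{Cov}b$, we have $\|M\|_{op}=O_0(1/n)$ and $\operatorname{tr}M=O_0(1)$. Hence $\|M\|_F^2=O_0(1/n)$. For symmetric $\Theta$ with $\|\Theta\|_F=1$, the Poincaré inequality gives
$$\operatorname{Var}_1(a_1^\top\Theta a_1)\le\frac Cn\mathbb E_1|\Theta a_1|^2\le\frac Cn\|M\|_{op}.$$
By duality and Cauchy–Schwarz,
$$\big\|\mathbb E_1[\Gamma_1a_1a_1^\top]\big\|_F^2\le2(\mathbb E_1\Gamma_1)^2\|M\|_F^2+\frac Cn\|M\|_{op}\,\mathbb E_1\Gamma_1^2.$$
By Bessel, the sum over $j$ of $(\mathbb E_1\Gamma_1)^2$ is at most $\mathbb E_1(S_{11}^{(2)}r_1^{(2)})^2=O_2(1)$. So the nonnegative second terms in (B.4) have a bounded sum over $j$, and hence a bounded sum of squares. This proves (6).

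**(ii)** Let $s_0=\mathbb ES_{11}\in[c,C]$. Proposition B.2 gives $D_k\operatorname{tr}S=O_0(1)$. By (T2), both $\operatorname{tr}S/n$ and $S_{ii}$ equal $s_0+O_0(n^{-1/2})$.

Regard $r_i$ as a function of $z_i$, with the noise and all other Gaussian coordinates fixed. Its derivative is $r_i'=\theta-g_i$, so $\psi_i=z_ir_i-r_i'$. Define
$$Y_i=(S_{ii}-s_0)\psi_i-\dot S_ir_i.$$
Then $Y_i=z_ih-h'$ for $h=(S_{ii}-s_0)r_i$, so $\mathbb E_iY_i=0$ by Gaussian integration by parts. We have $Y_i=O_1(n^{-1/2})$. Moreover,
$$D_k(\dot b_i^\top Q^{(i)}b_i)=-S_{kk}^{(i)}(\dot b_i^\top Q^{(ik)}b_k)(b_i^\top Q^{(ik)}b_k)=O_0(n^{-3/2}).$$
With Propositions B.2 and B.4, this gives $D_kY_i=O_1(1/n)$. By (T3), $\|\sum_iY_i\|_2\le C$. From (C.6),
$$\hat\theta^{SB}-\theta=\frac{s_0T+\sum_iY_i}{\operatorname{tr}S}=\frac Tn+O_{\mathbb P}(1/n).$$
Theorem 1, Proposition B.6 and part (i) now give the claimed approximation with $\varsigma_n^2=v/\mathcal R$. Here $1/K\le\mathcal R\le C$.

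It remains to show that $v\ge\mathcal R+c$. The Gaussian identity $\mathbb E(zh-h')^2=\mathbb Eh^2+\mathbb E(h')^2$ and (B.4) give
$$v\ge\mathcal R+(\mathbb Er_1')^2-Cn^{-1/2}=\mathcal R+(\mathbb Ez_1r_1)^2-Cn^{-1/2}.$$
With $\mathbf z=(z_i)_{i\le n}$,
$$s_0\,\mathbb Ez_1r_1+O(n^{-1/2})=\frac1n\mathbb E\,\mathbf z^\top S\mathbf y=\frac{|\beta|}n\,\mathbb E\,\mathbf z^\top S\mathbf z.$$

Let $a=\mathbf z-\bar z\mathbf 1$, where $\bar z$ is the mean of the $z_i$. Then
$$B^\top a=\sum_iz_i(b_i-\mu)-n\bar z(\bar b-\mu).$$
Since $|\mathbb Ez_1(b_1-\mu)|=|\mathbb E\dot b_1|\le\sqrt{K/n}$, we get $\mathbb E|B^\top a|^2\le Cn$. Thus $\mathbb E\,a^\top S^{-1}a\le Cn$. By Cauchy–Schwarz,
$$(n-1)^2=(\mathbb E\,\mathbf z^\top a)^2\le Cn\,\mathbb E\,\mathbf z^\top S\mathbf z.$$
Hence $\mathbb Ez_1r_1\ge c$ for large $n$, as required. ∎

### C.5 Proof of Proposition 1

We use a standard argument with Hermite expansions and Hadamard powers; see for example Nguyen and Mondelli [2020]. Constants here depend on $\sigma$ and $\delta$.

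A non-affine Lipschitz function is not a polynomial. So for some integer $r>4/\delta$, the $r$-th normalized Hermite coefficient $c_r(s)$ of $\sigma(s\,\cdot)$ is nonzero at $s=1$. By continuity, it is bounded away from zero near $s=1$.

Let $w_k$ be the rows of $W$ and put $\hat w_k=w_k/|w_k|$. Gaussian tail bounds and a union bound show that, with probability at least $1-C/n$,
$$\max_k\big||w_k|-1\big|\le n^{-1/4},\qquad\max_{k\ne l}|\hat w_k^\top\hat w_l|\le n^{-1/4},\qquad\|W\|_{op}\le2+\sqrt{d/p}.$$
Each Hermite degree contributes a positive semidefinite matrix to $\operatorname{Cov}\phi$. Degree $r$ contributes the matrix with entries
$$c_r(|w_k|)\,c_r(|w_l|)\,(\hat w_k^\top\hat w_l)^r.$$
Since $dn^{-r/4}\to0$, Gershgorin's theorem gives $\lambda_d\ge c$. Also $L^2\le C(1+d/n)$.

If $d\le(1-\delta)n$, Assumption 3(b) holds. If $d\ge(1+\delta)n$, then $\tau_*\ge c(d-n)/n\ge c'L^2$, so Assumption 3(a) holds. ∎

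## References

- P. Bartlett, P. Long, G. Lugosi and A. Tsigler (2020). Benign overfitting in linear regression. *PNAS* 117.
- P. C. Bellec (2022). Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990.
- P. C. Bellec and C.-H. Zhang (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49.
- P. C. Bellec and C.-H. Zhang (2023). De-biasing convex regularized estimators and interval estimation in linear models. *Ann. Statist.* 51. arXiv:1912.11943.
- D. Chafaï and K. Tikhomirov (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Related Fields* 170. arXiv:1509.02231.
- J. Chao, N. Swanson, J. Hausman, W. Newey and T. Woutersen (2012). Asymptotic distribution of JIVE in a heteroskedastic IV regression with many instruments. *Econometric Theory* 28.
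- S. Chatterjee (2008). A new method of normal approximation. *Ann. Probab.* 36.
- L. H. Y. Chen, L. Goldstein and Q.-M. Shao (2011). *Normal Approximation by Stein's Method.* Springer.
- Q. Chen, V. Syrgkanis and M. Austern (2022). Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825.
- V. Chernozhukov et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics J.* 21.
- N. El Karoui (2018). On the impact of predictor geometry on the performance of high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Related Fields* 170.
- B. Fava (2026). Cross-fitting under nonregularity: normality and inference via locality. arXiv:2610.02944.
- P. Hall (1987). Edgeworth expansion for Student's t statistic under minimal moment conditions. *Ann. Probab.* 15.
- W. Härdle and T. Stoker (1989). Investigating smooth multiple regression by the method of average derivatives. *JASA* 84.
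- K. Jiang, R. Mukherjee, S. Sen and P. Sur (2022). A new central limit theorem for the augmented IPW estimator. arXiv:2205.10198.
- M. Ledoux (2001). *The Concentration of Measure Phenomenon.* AMS.
- D. Leung, Q.-M. Shao and L. Zhang (2023). Another look at Stein's method for Studentized nonlinear statistics with an application to U-statistics. arXiv:2301.02098.
- C. Louart (2026). A central limit theorem for regularized M-estimators. arXiv:2608.15034.
- C. Louart, Z. Liao and R. Couillet (2018). A random matrix approach to neural networks. *Ann. Appl. Probab.* 28.
- S. McGrath, D. Mukherjee, R. Mukherjee and Z. J. Wang (2025). Optimal nuisance function tuning for estimating a doubly robust functional under proportional asymptotics. arXiv:2509.25536.
- S. Mei and A. Montanari (2022). The generalization error of random features regression. *Comm. Pure Appl. Math.* 75.
- Q. Nguyen and M. Mondelli (2020). Global convergence of deep networks with one wide layer followed by pyramidal topology. *NeurIPS*.
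- A. Rahimi and B. Recht (2007). Random features for large-scale kernel machines. *NeurIPS*.
- Q.-M. Shao and Z.-S. Zhang (2019). Berry–Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs. *Ann. Probab.* 47.
- Y. Shen and P. C. Bellec (2020). Asymptotic normality and confidence intervals for derivatives of 2-layers neural network in the random features model. *NeurIPS*.
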